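# The Price of the Coefficient Norm: RBF Networks with Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Radial Basis Function (RBF) network regularized by the squared norm of its coefficients differs from a kernel machine only in its penalty. Under the square loss the two are known to achieve the same rates. We show that under the hinge loss they do not, and we determine the gap. On data separable with margin $1/R$, the kernel SVM has error $O(R^2/n)$, while the worst-case error of the optimally tuned RBF network has order $(R^2/n)^{2/3}$. Our bounds match up to a constant when the centers are unlabeled points, and up to a factor $\log n$ when they are the training points. For an $l^p$ penalty the exponent is $p/(2p-1)$. The main tool is a leave-one-out inequality that improves the usual stability term from $1/(\lambda n)$ to $1/(\lambda n^2)$. Finally, we show that unlabeled centers can make an $l^1$-regularized network polynomially worse.

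## 1 Introduction

An RBF network and a kernel machine both output a linear combination of kernel functions placed at a set of centers. The kernel machine penalizes $\boldsymbol w^T\boldsymbol K\boldsymbol w$, the squared norm in a Reproducing Kernel Hilbert Space (RKHS). The classical network penalizes $\boldsymbol w^T\boldsymbol w$. Que and Belkin [13] showed that this network is a kernel machine with a data-dependent kernel, and obtained for it the standard rate of kernel least squares.

Their analysis concerns the square loss, but their experiments also use the hinge loss. In their supervised benchmarks, the network and the kernel machine never differ by more than 0.6 percentage points under the square loss. Under the hinge loss they differ by up to 3.7 points. This suggests a question: *if the kernel separates the data with a large margin, does the RBF network learn as fast as the SVM?*

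In this paper we show that in the worst case it does not. To reach error $\epsilon$ at margin $1/R$, the SVM needs on the order of $R^2/\epsilon$ labels, and the network needs $R^2/\epsilon^{3/2}$. The main results are these.

- We prove an oracle inequality for hinge-loss networks with any fixed centers, including k-means centers computed from separate unlabeled data. Its estimation term is $4/(\lambda n^2)$, with no assumption on the spectrum of the kernel. For random centers it gives error $O((R^2/n)^{2/3})$.

- We prove a matching lower bound on the classification error for the Gaussian kernel. It holds for all values of the regularization parameter at once and for any amount of unlabeled data.

- We determine the exponent for every $l^p$ penalty, $1\le p\le\infty$. Up to logarithms, the number of labels required is $R^2/\epsilon^{2-1/p}$.

- We exhibit a distribution on which adding unlabeled centers raises the error of the $l^1$ network from nearly $R^2/n$ to order $R^4/n$.

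**Related Work.** Hinge-loss classifiers with coefficient penalties appear in [11]. For the square loss, optimal rates of coefficient regularization are given in [5]. Wu and Zhou [18] analyzed the $l^1$ penalty by comparing it with the SVM solution.

The closest line of work uses a kernel as a similarity measure, with random landmarks as centers [1, 16, 2, 8]. Srebro [16] showed that a margin-$1/R$ classifier can be imitated to error $\epsilon$ with weights bounded by $O(R^2/\epsilon)$, and that this bound is tight. Balcan, Blum and Srebro [2] showed that the weights have mean absolute value $O(R^2)$. Inserted in standard margin bounds, these results certify about $R^4/\epsilon^2$ labels for the $l^2$ network. We improve the exponents of both $R$ and $\epsilon$ to their optimal values. The lower bounds of [16, 8] concern the size of the weights, whereas ours concern the error of the trained classifier. Sources of individual techniques are credited where they are used.

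Section 2 gives the setting and the upper bound, and Section 3 the lower bound. Section 4 treats training points and additional unlabeled points as centers. All proofs are in Appendix A.

## 2 RBF networks with hinge loss: generalization analysis

Let $K$ be a positive semi-definite kernel with $K(x,x)\le1$, let $\mathcal H$ be its RKHS, and write $\phi_x=K(x,\cdot)$. Given centers $z_1,\dots,z_N$, a network and its normalized coefficient norm are

$$f_w=\frac1N\sum_{l=1}^N w_l\phi_{z_l},\qquad \|w\|_p=\Big(\frac1N\sum_{l=1}^N|w_l|^p\Big)^{1/p},$$

with $\|w\|_\infty=\max_l|w_l|$. These norms increase with $p$. We write $|\cdot|_p$ for unnormalized norms.

The training data $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d., with $y_i=\pm1$. Let $L(f)=\mathbb E(1-yf(x))_+$ be the hinge risk, $L_n(f)$ its empirical version, and $\mathrm{err}(f)=\Pr(yf(x)\le0)$. The trained network is $\hat f=f_{\hat w}$, where

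$$\hat w\in\arg\min_w\ L_n(f_w)+\lambda\|w\|_p^{r},\qquad r=\min\{p,2\}.\tag{1}$$

For $p=2$ this is the algorithm of [13].

**Random centers.** We consider two ways to draw $N\ge n$ centers from the distribution of $x$. *Independent* centers form a separate i.i.d. sample. *Nested* centers consist of $x_1,\dots,x_n$ and $N-n$ further i.i.d. points. Nested centers give the supervised network of [13] when $N=n$, and the semi-supervised one when $N>n$.

**The benchmark.** Suppose that some $g$ with $\|g\|_{\mathcal H}\le R$ satisfies $yg(x)\ge1$ almost surely. The hard-margin SVM then has expected error at most $R^2/(n+1)$ [17]. We will show that the corresponding rate for (1) is

$$\epsilon_p=\Big(\frac{R^2}{n}\Big)^{\frac{p}{2p-1}},$$

where the exponent is $1/2$ for $p=\infty$.

### 2.1 A leave-one-out bound and the resulting rate

We first bound the estimation error.

**Theorem 1.** *Let $1<p\le2$ and $\lambda>0$, and fix any centers. Then*

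$$\mathbb E\,\mathrm{err}(\hat f)\le5\inf_v\big\{L(f_v)+\lambda\|v\|_p^p\big\}+\frac1n\Big(\frac{4}{(p-1)\lambda n}\Big)^{\frac1{p-1}}.$$

*For $p=2$ the last term is $4/(\lambda n^2)$.*

Treating the $l^2$ network as a generic SVM and applying stability bounds [4, 19] would give a term of order $1/(\lambda n)$. Those bounds examine one left-out point at a time. We instead collect the responses to many left-out points in a single matrix. Optimality makes this matrix similar to a diagonally dominant one, while the form of the network makes its singular values decay. The two properties are compatible only if the matrix is small.

The proof uses only that the center weights $1/N$ are positive and sum to one. It therefore also covers weighted k-means networks whose centers are computed independently of the training sample.

Next we bound the approximation error. As in [18, 16, 2], the coefficients come from the dual solution of an SVM.

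**Proposition 1.** *Let $1\le p\le\infty$, and let the centers be independent or nested. Suppose that $\|g\|_{\mathcal H}\le R$ and $\epsilon\ge\max\{L(g),R^2/N\}$. Then there is a random coefficient vector $v$ with*

$$\mathbb EL(f_v)\le4\epsilon,\qquad\mathbb EL_n(f_v)\le4\epsilon,\qquad\mathbb E\|v\|_p^r\le\big(2R^2\epsilon^{1/p-1}\big)^r.$$

Together the two results give the rate.

**Corollary 1.** *Let $1<p\le2$ and $N\ge n\ge R^2$, with independent centers. Let $\|g\|_{\mathcal H}\le R$ and $\epsilon=\max\{L(g),\epsilon_p\}$. For $\lambda=4\epsilon/\big((p-1)(\epsilon n)^p\big)$,*

$$\mathbb E\,\mathrm{err}(\hat f)\le\frac{101}{p-1}\,\epsilon .$$

In particular, on separable data the $l^2$ network has expected error at most $101(R^2/n)^{2/3}$.

## 3 RBF networks versus kernel machines

The exponent above cannot be improved by tuning $\lambda$ or by adding unlabeled centers.

**Theorem 2.** *There are absolute constants $c,R_0>0$ such that the following holds for $K(x,z)=e^{-|x-z|_2^2/2}$. For all $1\le p\le\infty$, $R\ge R_0$ and $n\ge R^2$, there is a distribution with inputs on a Euclidean unit sphere such that:*

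1. *Some $g$ with $\|g\|_{\mathcal H}\le R$ satisfies $yg(x)=1$ almost surely.*
2. *For each $N\ge n$, with independent or nested centers, with probability at least $1/2$ every solution of (1), for every $\lambda>0$, has $\mathrm{err}(\hat f)\ge c\,\epsilon_p$.*

The distribution is simple. Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$, and write $x^j=\langle x,e_j\rangle$. Put $\gamma=4/R$ and $\rho=\sqrt{(1-\gamma^2)/J}$.

- With probability $1-\epsilon$, the label is $+1$ and $x$ is uniform on $\{\pm e_1,\dots,\pm e_J\}$.
- With probability $\epsilon$, the label is $-1$ and $x=x_\sigma:=\gamma e_0+\rho\sum_{j=1}^J\sigma_je_j$, with $\sigma$ uniform on $\{\pm1\}^J$.

The single coordinate $x^0$ separates the classes. We take $J$ to be a large multiple of $\epsilon n$.

Informally, the network has two ways to fit the negative training points. It can use $x^0$, which requires total coefficient of order $R^2$ on the negative centers. These form an $\epsilon$ fraction of all centers, so the norm required is of order $R^2\epsilon^{1/p-1}$. Alternatively, it can memorize the sign patterns of the roughly $\epsilon n$ negative points using the abundant positive centers, at a norm of order $\epsilon n$. Memorization is cheaper when $\epsilon$ is small compared with $\epsilon_p$.

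A similar competition between learning a feature and memorizing a minority group was studied for linear models in [14].

## 4 Training points and unlabeled points as centers

### 4.1 The training set as centers

Theorem 1 does not apply to nested centers, because leaving out a point also removes a center. A different argument covers this case, as well as all values of $p$, at the cost of logarithms.

**Theorem 3.** *Let $1\le p\le\infty$, $R\ge1$ and $N\ge n\ge3$, with independent or nested centers. Let $\|g\|_{\mathcal H}\le R$, and put*

$$\Lambda=\sqrt{\log n}\,\log N,\qquad\epsilon=\max\Big\{L(g),\ \Big(\frac{\Lambda R^2}{n}\Big)^{\frac p{2p-1}}\Big\}.$$

*For $\lambda=\epsilon\,(2R^2\epsilon^{1/p-1})^{-r}$ we have $\mathbb E\,\mathrm{err}(\hat f)\le C\epsilon$, where $C$ is an absolute constant.*

Thus, for $R_0^2\le R^2\le n$, the worst-case error of the supervised $l^2$ network of [13] on separable data lies between constant multiples of $(R^2/n)^{2/3}$ and $(R^2/n)^{2/3}\log n$.

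### 4.2 Unlabeled centers can hurt

Unlike Corollary 1, Theorem 3 deteriorates as $N$ grows. For $p=1$ some deterioration really occurs.

**Theorem 4.** *Let $p=1$ and let $K$ be the kernel of Theorem 2. There are absolute constants $c,R_0>0$ such that, for $R\ge R_0$ and $n\ge R^4$, some distribution satisfies part 1 of Theorem 2 and has the following property. For each sufficiently large $N$, with independent or nested centers, with probability at least $2/5$ every solution of (1), for every $\lambda>0$, has $\mathrm{err}(\hat f)\ge cR^4/n$.*

On the same distribution, the $l^1$ network without unlabeled centers has error $O(R^2\log^{3/2}n/n)$ by Theorem 3. At $n=R^4$, unlabeled centers therefore raise the error from nearly $n^{-1/2}$ to a constant. A little strict convexity prevents this. With $p=1+1/\log n$, Corollary 1 gives error $O(R^2\log n/n)$ for any number $N\ge n$ of independent centers.

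**Scope.** We do not know whether the logarithms in Theorem 3 are needed when $p>1$. The lower bounds are worst-case statements: the distribution and its dimension depend on $n$, the kernel width is fixed, and the centers are random. They do not cover k-means centers, and we do not claim that they explain any particular experiment.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

We use the inequalities of Weyl and Horn [6, Section 3.3]. If a square matrix $UV$ has eigenvalues $\zeta_l$, and $s_l(\cdot)$ denotes singular values in decreasing order, then for every $q>0$,

$$\sum_l|\zeta_l|^q\le\sum_l\big(s_l(U)s_l(V)\big)^q.\tag{2}$$

Take $n+1$ labeled points and put

$$\beta=n\lambda,\qquad\ell_j(w)=(1-y_jf_w(x_j))_+,\qquad F(w)=\sum_{j=1}^{n+1}\ell_j(w)+\beta\|w\|_p^p .$$

Let $w$ minimize $F$, and let $w^i$ minimize $F-\ell_i$. These minimizers are unique, and $w^i$ solves (1) on the other $n$ points. Call $i$ a *mistake* if $y_if_{w^i}(x_i)\le0$. We will show that

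$$\#\{\text{mistakes}\}\le5F(w)+m,\qquad m=\Big(\frac4{(p-1)\beta}\Big)^{\frac1{p-1}}.\tag{3}$$

By exchangeability, the left side has expectation $(n+1)\mathbb E\,\mathrm{err}(\hat f)$. Also $\mathbb EF(w)\le(n+1)(L(f_v)+\lambda\|v\|_p^p)$ for every $v$. So (3) implies the theorem.

**Step 1: large multipliers.** By optimality there are $\alpha_j\in[0,1]$ such that, for all $\delta$,

$$\beta\,\frac{d}{dt}\|w+t\delta\|_p^p\Big|_{t=0}=\sum_j\alpha_jy_jf_\delta(x_j).\tag{4}$$

Here $\alpha_j=1$ if $y_jf_w(x_j)<1$, and $\alpha_j=0$ if $y_jf_w(x_j)>1$. Hence $\ell_j(w)=\alpha_j(1-y_jf_w(x_j))$. Taking $\delta=w$ gives

$$\sum_j\alpha_j=\sum_j\ell_j(w)+p\beta\|w\|_p^p\le2F(w).\tag{5}$$

So at most $4F(w)$ indices have $\alpha_j>1/2$.

Let $I$ be the set of mistakes with $\alpha_i\le1/2$, and assume that $k=|I|\ge1$. For $i\in I$ we have $y_if_w(x_i)\ge1$. If $\alpha_i=0$, then (4) is also the optimality condition for $F-\ell_i$, so $w^i=w$ and $i$ is not a mistake. Thus $\alpha_i>0$ and $y_if_w(x_i)=1$ for all $i\in I$.

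**Step 2: diagonal dominance.** For $i\in I$, choose $\delta_i$ on the segment from $0$ to $w^i-w$ with $y_if_{\delta_i}(x_i)=-1$. Put $M_{ij}=-y_jf_{\delta_i}(x_j)$, so that $M_{ii}=1$. By convexity, for every $j$,

$$\ell_j(w+\delta_i)-\ell_j(w)-\alpha_jM_{ij}\ge0 .$$

For $j\in I$ the left side equals $(M_{ij})_+-\alpha_jM_{ij}$. This is at least $\alpha_j|M_{ij}|$, because $\alpha_j\le1/2$.

Let $b_i\ge0$ be the difference between $\|w+\delta_i\|_p^p$ and its first-order expansion at $w$. By (4),

$$\beta\|w+\delta_i\|_p^p-\beta\|w\|_p^p=\beta b_i-\sum_j\alpha_jM_{ij}.$$

Since $(F-\ell_i)(w+\delta_i)\le(F-\ell_i)(w)$ by convexity, we obtain

$$\beta b_i+\sum_{j\in I\setminus\{i\}}\alpha_j|M_{ij}|\le\alpha_i.\tag{6}$$

The matrix $M=(M_{ij})_{i,j\in I}$ is similar to $(\alpha_jM_{ij}/\alpha_i)$, whose absolute row sums are at most $2$ by (6). Its eigenvalues therefore satisfy $|\zeta_l|\le2$, and

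$$k=\operatorname{tr}M\le\sum_l|\zeta_l|\le2^{1/3}\sum_l|\zeta_l|^{2/3}.\tag{7}$$

**Step 3: singular values.** Factor $M=UV$, where $V:\mathbb R^I\to\mathcal H$ sends the $j$-th basis vector to $-y_j\phi_{x_j}$, and $Uh=(\langle f_{\delta_i},h\rangle_{\mathcal H})_{i\in I}$. Then $\sum_ls_l(V)^2\le k$.

Put $\Delta_l=(\sum_{i\in I}\delta_{il}^2)^{1/2}$ and $d=\|\Delta\|_1$. The operator $U$ is the average over $l$ of the rank-one operators $h\mapsto h(z_l)(\delta_{il})_{i\in I}$, which have norm at most $\Delta_l$. The triangle inequality for the trace norm gives $\sum_ls_l(U)\le d$.

By (2) and Hölder's inequality, $\sum_l|\zeta_l|^{2/3}\le d^{2/3}k^{1/3}$. With (7), this yields

$$k\le\sqrt2\,d.\tag{8}$$

**Step 4: convexity of the penalty.** The second derivative of $|t|^p$ is $p(p-1)|t|^{p-2}$, and $|\delta_{il}|\le\Delta_l$. Hence

$$b_i\ge\frac{p-1}{2N}\sum_l\delta_{il}^2\,(|w_l|+\Delta_l)^{p-2},$$

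where terms with $\Delta_l=0$ are omitted. By (6), $\beta b_i\le1/2$. Summing over $i\in I$ gives

$$\frac1N\sum_l\Delta_l^2(|w_l|+\Delta_l)^{p-2}\le\frac{k}{(p-1)\beta}=\frac{k\,m^{p-1}}4.$$

The Cauchy-Schwarz and Jensen inequalities now give $d^2\le\frac14k\,m^{p-1}(\|w\|_1+d)^{2-p}$. Using (8),

$$\sqrt2\,d\le m^{p-1}\max\{\|w\|_1,d\}^{2-p}.$$

This is impossible if $\sqrt2\,d$ exceeds both $m$ and $\|w\|_1$. Therefore

$$k\le\max\{m,\|w\|_1\}\le m+m^{1-p}\|w\|_p^p\le m+F(w)/4 .$$

Adding the at most $4F(w)$ indices from Step 1 proves (3). ∎

### A.2 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Give each center a label $y'_l$ so that the pairs $(z_l,y'_l)$ are i.i.d. from the data distribution. For nested centers, keep the observed labels. Put $\tau=\epsilon N/R^2\ge1$, and let $f$ be the unique minimizer over $\mathcal H$ of

$$G(f)=\sum_{l=1}^N(1-y'_lf(z_l))_++\tau\|f\|_{\mathcal H}^2 .$$

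Then $\mathbb EG(f)\le\mathbb EG(g)\le2\epsilon N$. By optimality, $f=\frac1{2\tau}\sum_l\alpha_ly'_l\phi_{z_l}$ with $\alpha_l\in[0,1]$. As in (5), $\sum_l\alpha_l\le2G(f)$, so the average $\bar\alpha$ has expectation at most $4\epsilon$.

Thus $f=f_v$ with $v_l=\alpha_ly'_lR^2/(2\epsilon)$, and $\|v\|_p\le\bar\alpha^{1/p}R^2/(2\epsilon)$. Since $r\le p$, Jensen's inequality gives the bound on $\mathbb E\|v\|_p^r$.

For the risk we use the standard leave-one-out estimate [7, 19]. Add one more i.i.d. pair, and let $G^+$, $f^+$ and $\alpha^+$ be the resulting objective, minimizer and multipliers. Removing pair $l$ leaves a $2\tau$-strongly convex objective that has the subgradient $\alpha_l^+y'_l\phi_{z_l}$ at $f^+$. So the minimizer moves by at most $\alpha_l^+/(2\tau)\le\alpha_l^+/2$. The leave-one-out hinge losses therefore sum to at most

$$G^+(f^+)+\tfrac12\sum_l\alpha_l^+\le2G^+(g).$$

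By exchangeability, $\mathbb EL(f)\le2\,\mathbb EG^+(g)/(N+1)\le4\epsilon$.

For independent centers, $\mathbb EL_n(f)=\mathbb EL(f)$. For nested centers, $f$ is a symmetric function of the $N$ pairs, so $\mathbb EL_n(f)\le\mathbb EG(f)/N\le2\epsilon$. ∎

*Proof of Corollary 1.* Since $\epsilon\ge\epsilon_p$, we have $\epsilon\ge R^2/N$ and $R^2\epsilon^{1/p-1}\le\epsilon n$. Apply Theorem 1 conditionally on the centers, and bound the infimum by Proposition 1. The chosen $\lambda$ gives $\lambda\mathbb E\|v\|_p^p\le16\epsilon/(p-1)$, and it makes the last term of Theorem 1 equal to $\epsilon$. The total is at most $21\epsilon+80\epsilon/(p-1)$. ∎

### A.3 Proof of Theorem 2

Call $w$ *efficient* if no other vector is at least as good in both $L_n$ and $\|\cdot\|_p$ and strictly better in one. Every solution of (1) is efficient, and we prove the bound for all efficient $w$.

We choose absolute constants in the following order: $D$ large, $c_0$ small, and $R_0\ge8$ with $c_0R_0^2\ge1$. Use the distribution of Section 3 with

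$$\epsilon=c_0\epsilon_p,\qquad s=\epsilon n\ge1,\qquad J=\lceil D^2s\rceil\le2D^2s.$$

Then $1/(2\sqrt J)\le\rho\le1/\sqrt J$. The expected number of training points at each $\pm e_j$ is $\mu=(1-\epsilon)n/(2J)\ge1/(8D^2c_0)$, which we may make as large as we wish.

For this kernel, $e^{-|x|_2^2/2}(a+\langle b,x\rangle)$ has squared RKHS norm $a^2+|b|_2^2$. So $g(x)=e^{(1-|x|_2^2)/2}(1-2x^0/\gamma)$ has squared norm $e(1+R^2/4)\le R^2$. It equals $y$ on the support, which proves part 1.

**Step 1: five events.** Each of the following holds except on an event of probability at most $1/10$.

(a) There are at most $10s$ negative training points. Denote them by $x_{\sigma_i}$, $i\in I$.

(b) There are at most $10\epsilon N$ negative centers.

(c) The set $Q$ of indices $j$ for which $e_j$ and $-e_j$ each occur at least $N/(8J)$ times among the centers has $|Q|\ge J/2$.

(d) All but a fraction $\pi\le1/50$ of the training points can be split into pairs $\{e_j,-e_j\}$, with at most $n/(2J)$ pairs for each $j$.

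(e) If (a) and (c) hold, there is $\theta\in[-1,1]^J$, supported on $Q$, with $\rho\langle\theta,\sigma_i\rangle\ge D/26$ for all $i\in I$.

Events (a) and (b) follow from Markov's inequality. For (c), Chebyshev's inequality gives $\Pr(j\notin Q)\le8/\mu$, so (c) fails with probability at most $16/\mu$.

For (d), let $n_j^\pm$ count the training points at $\pm e_j$, and form $\min\{n_j^+,n_j^-,\lfloor\mu\rfloor\}$ pairs on axis $j$. This number has expectation at least $\mu-1-2\sqrt\mu$. Hence $\mathbb E\pi\le\epsilon+3/\sqrt\mu\le1/500$, and Markov's inequality applies.

Event (e) is a form of Kashin's phenomenon [9]. Condition on which points are negative and on all positive points. This fixes $I$ and $Q$, and the vectors $\sigma^j=(\sigma_{ij})_{i\in I}$ remain independent and uniform. By symmetrization and contraction [10],

$$\mathbb E\sup_{|\alpha|_2\le1}\sum_{j\in Q}\big(\mathbb E|\langle\alpha,\sigma^j\rangle|-|\langle\alpha,\sigma^j\rangle|\big)\le2\sqrt{|Q||I|}\le\frac{|Q|}{50}.$$

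The supremum is nonnegative, so it is at most $|Q|/5$ with probability at least $9/10$. Khintchine's inequality states that $\mathbb E|\langle\alpha,\sigma^j\rangle|\ge|\alpha|_2/\sqrt2$. On this event, every probability vector $\alpha$ on $I$ therefore satisfies

$$\sum_{j\in Q}|\langle\alpha,\sigma^j\rangle|\ge\frac{|Q|}2|\alpha|_2\ge\frac{J}{4\sqrt{10s}}\ge\frac{D\sqrt J}{13}.$$

The left side is the maximum of $\sum_i\alpha_i\langle\theta,\sigma_i\rangle$ over admissible $\theta$. The minimax theorem gives (e).

From now on assume (a)–(e), which hold together with probability at least $1/2$.

**Step 2: efficient networks have small norm.** On the unit sphere, $e^{\langle z,x\rangle}=eK(z,x)$. For $j\in Q$, a term $aK(\pm e_j,\cdot)$ can be spread over the copies of that center using coefficients $|w_l|\le8J|a|$. Thus

$$h(x)=\frac1{|Q|}\sum_{j\in Q}\cosh x^j$$

is a network whose coefficients are at most $8e\le22$. It satisfies $1\le h\le2$ on the sphere. Now consider

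$$f_0(x)=2h(x)-\frac{130}D\sum_{j\in Q}\theta_j\sinh x^j .$$

It is at least $1$ at every positive point. By (e), it is at most $4-5=-1$ at every negative training point. So $L_n(f_0)=0$. Its coefficients are bounded by $44+520eJ/D\le B_0:=1500J/D$.

Fix an efficient $w$, and write $f=f_w$ and $B=\|w\|_p$. Comparison with $f_0$ gives $B\le B_0$. If $B=0$, then $\mathrm{err}(f)=1$. Otherwise put $t=\min\{1,B/22\}>0$, and note that $B\le B_0t$.

**Step 3: the network is positive on average.** Let $\bar f$ be the mean of $f$ over the paired points in (d). The network $th$ has norm at most $B$, so $L_n(f)\le L_n(th)$. Since $|f|\le B$, each hinge loss of $f$ is at least $1-22t$. Hence

$$(1-\pi)(1-\bar f)+\pi(1-22t)\le(1-\pi)(1-t)+\pi(1+2t).$$

As $\pi\le1/50$, this gives $\bar f\ge t/2$.

**Step 4: the network is often positive on the negative class.** Write $f(x)=\sum_la_le^{\langle z_l,x\rangle}$ with $a_l=w_l/(eN)$, and put $A=\sum_la_l$. By Hölder's inequality and (b),

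$$\sum_l|a_l|\le B,\qquad\sum_{l:\,z_l\text{ negative}}|a_l|\le10B\epsilon^{1-1/p}.\tag{9}$$

Let $\omega_j\le2/J$ be the fraction of pairs lying on axis $j$. Then $\bar f=\sum_la_l\sum_j\omega_j\cosh z_l^j$. Since $0\le\cosh u-1\le u^2$ for $|u|\le1$, we get $|\bar f-A|\le2B/J$.

Next consider the even part of $f$ on the negative class,

$$f_{\rm ev}(\sigma)=\frac{f(x_\sigma)+f(x_{-\sigma})}2=\sum_la_l\,e^{\gamma z_l^0}\cosh\Big(\rho\sum_{j=1}^Jz_l^j\sigma_j\Big).$$

Here $z_l^0=\gamma$ for negative centers and $z_l^0=0$ for positive ones. The factor multiplying $a_l$ is at least $1$. Its mean over $\sigma$ is at most $\exp(\gamma z_l^0+\frac1{2J})\le1+2\gamma z_l^0+1/J$. Combining this with (9) and the bound on $|\bar f-A|$,

$$\mathbb E_\sigma|f_{\rm ev}(\sigma)-\bar f|\le t\,B_0\Big(\frac3J+20\gamma^2\epsilon^{1-1/p}\Big).\tag{10}$$

By the definition of $\epsilon_p$,

$$J\gamma^2\epsilon^{1-1/p}\le32D^2\epsilon^{2-1/p}n/R^2\le32D^2c_0.$$

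So the right side of (10) is at most $(1500t/D)(3+640D^2c_0)$. Our choice of $D$ and $c_0$ makes this at most $t/8$.

Since $\bar f\ge t/2$, Markov's inequality shows that $f_{\rm ev}(\sigma)>0$ with probability at least $3/4$. For such $\sigma$, at least one of $x_\sigma$ and $x_{-\sigma}$ is misclassified. Therefore $\mathrm{err}(f)\ge3\epsilon/8$. ∎

### A.4 Proof of Theorem 3

We combine the randomized approximation argument of [15] with discrepancy rounding. Phillips and Tai [12] used discrepancy in a similar way to compress sums of positive definite kernels.

The result we need is [3, Theorem 1.3]. Let $v_1,\dots,v_N$ be Euclidean vectors of length at most $1$, and let $\xi^0\in[-1,1]^N$. Then there is a random $\xi\in\{\pm1\}^N$ such that $Y=\sum_l(\xi_l-\xi_l^0)v_l$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20|\theta|_2^2}$ for all $\theta$.

**Lemma 1.** *Let $N\ge n\ge3$, with independent or nested centers. Every data-dependent $w$ satisfies*

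$$\mathbb E\,\mathrm{err}(f_w)\le8\,\mathbb EL_n(f_w)+C\Lambda\,\frac{1+\mathbb E\|w\|_1}n .$$

*Proof.* Let $\eta=(640\log n)^{-1/2}$. For $u\in\mathbb Z^N$ put $h_u=\eta\sum_lu_l\phi_{z_l}$. Let $q(u)=\Pr(yh_u(x)\le1/2)$, and let $q_n(u)$ be its empirical version.

Fix $u$ and condition on the at most $|u|_1$ centers that it uses. The remaining $n'\ge n-|u|_1$ training points are i.i.d. and independent of $h_u$. A binomial variable $Z$ with parameters $n'$ and $q$ satisfies $\mathbb Ee^{-Z}\le e^{-n'q/2}$. Hence

$$\mathbb Ee^{nq(u)/2-nq_n(u)}\le e^{|u|_1/2}.$$

At most $(2N)^k$ integer vectors have $|u|_1=k$. So the sum $S=\sum_u(8N)^{-|u|_1}e^{nq(u)/2-nq_n(u)}$ has $\mathbb ES\le2$. Each term is at most $S$, so for all $u$ simultaneously,

$$q(u)\le2q_n(u)+\frac2n\big(|u|_1\log(8N)+\log S\big).\tag{11}$$

Now fix the data and let $a=w/(\eta N)$. Apply the quoted theorem to $v_l=(\phi_{z_l},e_l)/\sqrt2\in\mathcal H\oplus\mathbb R^N$ and $\xi_l^0=2(a_l-\lfloor a_l\rfloor)-1$. Set $u_l=\lfloor a_l\rfloor+(1+\xi_l)/2$.

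The exponential bound forces $\mathbb EY=0$, so $\mathbb E_uu=a$. The absolute value is affine between consecutive integers, so $\mathbb E_u|u|_1=|a|_1=\|w\|_1/\eta$. For each $x$ we have $h_u(x)-f_w(x)=\frac\eta{\sqrt2}\langle Y,(\phi_x,0)\rangle$, and therefore

$$\Pr_u\big(|h_u(x)-f_w(x)|\ge1/4\big)\le2e^{-1/(640\eta^2)}=2/n .$$

It follows that $\mathrm{err}(f_w)\le\mathbb E_uq(u)+2/n$ and $\mathbb E_uq_n(u)\le4L_n(f_w)+2/n$. Average (11) over $u$ and then over the data, using $\mathbb E\log S\le\log2$. ∎

To prove the theorem we may assume that $\epsilon\le1$. Then $\Lambda R^2/n\le\epsilon^{2-1/p}\le\epsilon$, so Proposition 1 applies. Put $B=2R^2\epsilon^{1/p-1}$, so that $\lambda=\epsilon/B^r$. Optimality of $\hat w$ gives

$$\mathbb E\big[L_n(\hat f)+\lambda\|\hat w\|_p^r\big]\le5\epsilon.$$

Hence $\mathbb EL_n(\hat f)\le5\epsilon$ and $\mathbb E\|\hat w\|_1\le5B$. Since $\Lambda/n\le\epsilon$ and $\Lambda B/n\le2\epsilon$, Lemma 1 finishes the proof. ∎

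### A.5 Proof of Theorem 4

Repeat the proof of Theorem 2 with $p=1$ and $\epsilon=c_0R^4/n$, so that $s=c_0R^4$. Step 1 is unchanged. For large $N$, with probability at least $9/10$ all $2^J$ negative points occur among the centers. This event and (a)–(e) hold together with probability at least $2/5$. We show that memorization is then much cheaper.

Let $\xi\in\{\pm1\}^J$ have independent coordinates with means $\theta_j$, where $\theta$ is given by (e). Define

$$f_1(x)=\frac e2\,\mathbb E_\xi\big[K(x_\xi,x)-K(x_{-\xi},x)\big]=e^{\gamma x^0}\,\mathbb E_\xi\sinh\Big(\rho\sum_{j=1}^J\xi_jx^j\Big).$$

This is a network with $\|\cdot\|_1$-norm at most $e$. At positive points, $|f_1|\le\sinh\rho\le2\rho$.

At a negative training point $x_{\sigma_i}$, put $u_j=\theta_j\sigma_{ij}\tanh\rho^2$ and $T=\sum_ju_j$. Then $|u_j|\le1/J$, and (e) gives $T\ge\rho D/52\ge2/J$. We have $\prod_j(1+u_j)\ge e^{T-1/J}\ge1+T/2$ and $\prod_j(1-u_j)\le e^{-T}\le1$. Hence

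$$f_1(x_{\sigma_i})=\frac{e^{\gamma^2}(\cosh\rho^2)^J}2\Big(\prod_j(1+u_j)-\prod_j(1-u_j)\Big)\ge\frac T4\ge\frac{\rho D}{208}.$$

So $2h-1040f_1/(\rho D)$ has zero empirical hinge loss, and its $\|\cdot\|_1$-norm is at most $B_0:=6000\sqrt J/D$.

The rest of Step 2 and Steps 3 and 4 hold with this $B_0$, up to and including (10). Since $D\le\sqrt J\le D\sqrt{2c_0}\,R^2$,

$$B_0\Big(\frac3J+20\gamma^2\Big)\le\frac{18000}{D^2}+6000\cdot320\sqrt{2c_0}\le\frac18$$

for large $D$ and small $c_0$. As before, every efficient network has error at least $3\epsilon/8$. ∎
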